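\documentclass[12pt]{amsart}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\xx{{\mathbf x}}
\newcommand\yy{{\mathbf y}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Lagrange polynomials and the corner design in Poisson regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether a design for Poisson regression is optimal depends on the
parameters of the model.  Kahle, Oelbermann, and Schwabe described by
polynomial inequalities where the corner design is $D$-optimal in the
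Rasch Poisson counts model, for any number of rules and any interaction
order.  We give a short, self-contained proof of their theorem.  Read
as polynomials, the coefficients in the inequalities come from the
Lagrange basis of the design, and in this basis optimality reduces to
the inequality of arithmetic and geometric means.  We also correct one
index condition in the original statement and show by an example that
the correction is necessary.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In Poisson regression the information in an observation is proportional
to its mean.  If each of several binary factors lowers the mean strongly
enough, it is best to switch on as few factors at a time as the model
allows.  The resulting design is the \emph{corner design}.  The main
theorem of Kahle, Oelbermann, and Schwabe \cite[Theorem~3.3]{KOS}
describes the parameters for which it is $D$-optimal.  Their proof, the
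only one we know for general interaction order, has three ingredients.
It quotes the Kiefer--Wolfowitz equivalence theorem~\cite{KW}, inverts a
set inclusion matrix by means of a sign-reversing bijection, and applies
the inverse to the regression vectors using a formula for truncated
alternating binomial sums.

Our observation is that the outcome of this computation is a product of
linear factors, and that all one needs to know about it can be read off
from its zeros.  Thus no inverse has to be computed and no binomial sum
has to be evaluated.  The same products give coordinates in which the
information matrix of the corner design is scalar, so that the
equivalence theorem can be replaced by a few lines.  The whole proof is
in Section~\ref{s:proof}.  The products are special cases of
Nicolaides' interpolation polynomials~\cite{Nic}.
Section~\ref{s:geometry} explains this and the other classical sources
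of the argument.

Theorem~\ref{t:corner} below has the generality of the original: it is
an equivalence, for all interaction orders and all parameter values.  It
differs in one symbol.  A product that runs over $A\neq B$ in~\cite{KOS}
has to run over $A\not\subseteq B$, and without this change the
statement is false (Example~\ref{e:counter}).  All references
to~\cite{KOS} are to the arXiv version of October 2015.

\subsection*{Notation}
A subset of $\{1,\dots,k\}$ is identified with its indicator vector
in~$\{0,1\}^k$.  We write $|\xx|=x_1+\dots+x_k$ and
$\xx^B=\prod_{i\in B}x_i$.  At a set $C$, the monomial $\xx^B$ has the
value $1$ if $B\subseteq C$ and the value $0$ otherwise.  Empty products
equal~$1$.

\section{The Rasch Poisson counts model with interactions}

We use the setup of~\cite{KOS}.  Fix the number of rules $k$ and an
interaction order $d$ with $1\le d\le k$.  Let $\Delta$ be the family of
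subsets of $\{1,\dots,k\}$ with at most $d$ elements, and let
$p=|\Delta|$.

\begin{defn}
In the \emph{interaction model of order $d$}, the response at a setting
$\xx\in\{0,1\}^k$ is Poisson distributed with \emph{intensity}
$\lambda(\xx)=\exp(f(\xx)^T\beta)$.  Here $f(\xx)=(\xx^A)_{A\in\Delta}$
is the vector of \emph{regression functions} and
$\beta=(\beta_A)_{A\in\Delta}\in\RR^p$.
\end{defn}

In terms of $\mu_A=e^{\beta_A}$, the intensity at a set $C$ is
\begin{equation}\label{eq:intensity}
\lambda(C)=\prod_{A\subseteq C,\ |A|\le d}\mu_A .
\end{equation}

\subsection{Optimal designs}
A \emph{design} is a probability vector $w=(w_\xx)$ on $\{0,1\}^k$.  Its
\emph{information matrix} is
\[
M(w)=\sum_{\xx\in\{0,1\}^k}w_\xx\,\lambda(\xx)f(\xx)f(\xx)^T .
\]
For fixed $\beta$, a design is \emph{$D$-optimal} if it maximizes
$\det M(w)$ among all designs.

\section{The region of optimality of the corner design}

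\begin{defn}
The \emph{corner design} $w^*$ gives weight $1/p$ to each setting
in~$\Delta$.
\end{defn}

The following theorem is \cite[Theorem~3.3]{KOS} with the corrected
index condition.  We compare it with earlier statements first and prove
it in Section~\ref{s:proof}.

\begin{thm}\label{t:corner}
The corner design is $D$-optimal if and only if every
$C\subseteq\{1,\dots,k\}$ with $|C|>d$ satisfies
\begin{equation}\label{eq:corner}
\sum_{\substack{B\subseteq C\\ |B|\le d}}
\binom{|C|-|B|-1}{d-|B|}^2
\prod_{\substack{A\subseteq C,\ |A|\le d\\ A\not\subseteq B}}\mu_A
\ \le\ 1 .
\end{equation}
\end{thm}

By \eqref{eq:intensity}, the product in \eqref{eq:corner} is
$\lambda(C)/\lambda(B)$.  The product printed in~\cite{KOS} is
$\lambda(C)/\mu_B$.  The difference goes back to the diagonal matrix
$\Psi$ in the proof given there.  It is defined with the entries
$\mu_B$, but it needs the entries $\lambda(B)$, and these are what that
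proof uses when it checks the support points.  For $d=1$ and
$\mu_\emptyset=1$ the two statements coincide.  For $d=2$ they do not.

\begin{example}\label{e:counter}
Let $k=3$, $d=2$, and put $\mu_\emptyset=1$, $\mu_{\{i\}}=s$, and
$\mu_{\{i,j\}}=1$.  There is only one inequality.  Its left hand side is
$4s^3+3s^2$ in~\cite{KOS} and $s^3+3s^2+3s$ in~\eqref{eq:corner}.  At
$s=2/5$ the values are $92/125$ and $218/125$, so the printed condition
holds and \eqref{eq:corner} fails.

One can see without Theorem~\ref{t:corner} that $w^*$ is not optimal
here.  All maximal minors of the $8\times7$ matrix with rows $f(\xx)^T$
are $\pm1$.  Indeed, omitting the row $(1,1,1)$ leaves a unitriangular
matrix, and the substitutions $x_i\mapsto1-x_i$ act on $f$ by linear
involutions.  The Cauchy--Binet formula gives
$\det M(w)=\sum_{\yy}\prod_{\xx\ne\yy}w_\xx\lambda(\xx)$.  For the
uniform design $u$ on all eight settings we get
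\[
\frac{\det M(u)}{\det M(w^*)}=\Bigl(\frac78\Bigr)^7(1+s)^3
=\frac{282475249}{262144000}>1 .
\]
\end{example}

The case $d=1$ of Theorem~\ref{t:corner} is due to Gra{\ss}hoff,
Holling, and Schwabe, who also show that for negative parameters the
sets with $|C|=2$ suffice \cite[Lemma~1 and Theorem~1]{GHS}.  For an
arbitrary design with $p$ support points in a generalized linear model,
Yang and Mandal \cite[Theorem~3.2]{YM} give an optimality criterion in
terms of maximal minors of the model matrix.  To derive
\eqref{eq:corner} from it, one still has to evaluate those minors.  We
use none of these results.

\subsection{Proof of Theorem~\ref{t:corner}}\label{s:proof}
For $B\in\Delta$, read the binomial coefficient in \eqref{eq:corner} as
a polynomial and set
\begin{equation}\label{eq:ell}
\ell_B(\xx)=\xx^B\binom{|\xx|-|B|-1}{d-|B|}
=\xx^B\prod_{j=|B|+1}^{d}\frac{|\xx|-j}{j-|B|}.
\end{equation}

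\begin{lemma}\label{l:lagrange}
On $\{0,1\}^k$, the function $\ell_B$ is a linear combination of the
regression functions.  It equals $\pm1$ at $B$ and vanishes at every
other $C\in\Delta$.
\end{lemma}

\begin{proof}
The polynomial $\ell_B$ has degree $d$, and making its monomials
squarefree by $x_i^2=x_i$ does not raise the degree.  At $B$, every
factor in \eqref{eq:ell} is $\pm1$.  For any other $C\in\Delta$, either
$B\not\subseteq C$ and $\xx^B$ vanishes, or $|B|<|C|\le d$ and the
factor with $j=|C|$ vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:corner}]
For $\xx\in\{0,1\}^k$ let $g(\xx)\in\RR^p$ have the entries
\[
g_B(\xx)=\sqrt{\lambda(\xx)/\lambda(B)}\;\ell_B(\xx),\qquad B\in\Delta .
\]
For $|C|>d$, the left hand side of \eqref{eq:corner} is $\|g(C)\|^2$.
By Lemma~\ref{l:lagrange}, the vectors $g(C)$ with $C\in\Delta$ are, up
to sign, the standard basis of~$\RR^p$, and
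$g(\xx)=\sqrt{\lambda(\xx)}\,Qf(\xx)$ for a $p\times p$ matrix $Q$ that
does not depend on~$\xx$.  Hence
\[
N(w):=\sum_\xx w_\xx\,g(\xx)g(\xx)^T=QM(w)Q^T
\qquad\text{and}\qquad N(w^*)=\tfrac1p I .
\]
In particular $Q$ is invertible, so maximizing $\det M$ is the same as
maximizing~$\det N$.

If all inequalities \eqref{eq:corner} hold, then every design has
$\tr N(w)=\sum_\xx w_\xx\|g(\xx)\|^2\le1$.  The eigenvalues of $N(w)$
are non-negative, and the inequality of arithmetic and geometric means
gives $\det N(w)\le p^{-p}=\det N(w^*)$.

If instead $L=\|g(C)\|^2>1$ for some $C$ with $|C|>d$, let $w$ give
weight $t/(p+t)$ to $C$ and weight $1/(p+t)$ to each setting
in~$\Delta$.  Then $(p+t)N(w)=I+t\,g(C)g(C)^T$ has the eigenvalues
$1+tL,1,\dots,1$.  Thus, for small $t>0$,
\[
\frac{\det N(w)}{\det N(w^*)}=\frac{1+tL}{(1+t/p)^p}
=1+(L-1)t+O(t^2)>1 . \qedhere
\]
\end{proof}

\begin{remark}
If the product in \eqref{eq:corner} is written as
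$\lambda(C)/\lambda(B)$, the proof works for every positive function
$\lambda$ on $\{0,1\}^k$, and so also for other generalized linear
models.  The inequalities printed in~\cite{KOS} are what it yields for
the function that equals $\mu_B$ at each $B\in\Delta$ and is given by
\eqref{eq:intensity} outside~$\Delta$.
\end{remark}

\begin{remark}
The proof also shows that $w^*$ is the only optimal design whenever it
is optimal, even on the boundary of its region.  If $w$ is optimal too,
then equality of the two means forces $N(w)=I/p$.  The entry of $N(w)$
in position $(\emptyset,\{i\})$ is a combination, with positive
coefficients, of the weights $w_C$ with $i\in C$ and $|C|>d$.  Hence $w$
vanishes outside $\Delta$, and the diagonal entries give $w=w^*$.
\end{remark}

\section{A geometric view of the proof}\label{s:geometry}

Lemma~\ref{l:lagrange} rests on the fact that the $d$ hyperplanes
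\[
x_i=0\quad(i\in B),\qquad\qquad |\xx|=j\quad(|B|<j\le d)
\]
cover all of $\Delta$ except the point~$B$.  Building Lagrange
polynomials from such covers is the method of Chung and Yao~\cite{CY}.
Its standard example is the lattice
$\{\alpha\in\ZZ_{\ge0}^k:|\alpha|\le d\}$, whose Lagrange polynomials
\[
\binom{d-|\xx|}{d-|\alpha|}\prod_{i=1}^k\binom{x_i}{\alpha_i}
\]
appear in the work of Nicolaides~\cite{Nic}.  The support of the corner
design consists of the binary points of this lattice, and for
$\alpha=B$ the polynomial above is $(-1)^{d-|B|}\ell_B$.  In design
theory, the use of Lagrange polynomials goes back at least to Guest's
work on regression in one variable~\cite{Gue}.

In the coordinates $g$, the support of the corner design is an
orthonormal basis, and Theorem~\ref{t:corner} says that the design is
optimal exactly when all other settings lie in the unit ball.  The trace
bound and the rank one perturbation by which we proved this are standard
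arguments for the equivalence theorem (see~\cite{KW,Puk} for that
theory).  They are included to make the proof complete.  The equivalence
theorem states that a design $w$ with invertible $N(w)$ is $D$-optimal
if and only if $g(\xx)^TN(w)^{-1}g(\xx)\le p$ for all~$\xx$.  A reader
who takes it for granted, as in~\cite{KOS}, needs only
Lemma~\ref{l:lagrange} and the first paragraph of the proof.

\end{document}
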